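# Application-Driven Learning under Ramp Limits: A Quadratic Data Requirement and the Limits of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Application-driven learning fits a forecast by minimizing the cost that a fixed dispatch model would have incurred on past data. Its convergence theory treats periods as uncoupled. We study what remains when ramp limits tie each dispatch to the previous one. Suppose that days are i.i.d. and the forecast will be used for $H$ days. We construct a two-bus system with one bias parameter on which every estimator needs, in the worst case, order $H^2$ days of data to come within a prescribed factor of the optimal cost. Conversely, order $H^2$ days give any fixed additive accuracy on bounded linear models with complete recourse, unique plans and Lipschitz forecasts. Without ramp limits, the requirement is independent of $H$. On a second two-bus system, with stationary ergodic data, the application-driven estimator does not converge to the optimum: its long-run cost exceeds that of the unbiased forecast by a prescribed factor. Convergence survives ramp limits if arbitrarily long spells of nearly constant forecasts have positive probability, as with i.i.d. periods. Both examples are worst-case constructions with no reserves, a prescribed initial dispatch and unlimited numerical precision.

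**Key words:** application-driven learning, closed-loop forecasting, ramp limits, sample complexity, minimax lower bound, power-systems operation

## 1. Introduction

A system operator usually dispatches generators by solving a deterministic model fed with a load forecast. Since the cost of an error depends on its sign and location, the most accurate forecast need not produce the cheapest operation. Dias Garcia, Street, Homem-de-Mello and Muñoz (2021) therefore choose the forecast parameters that perform best in a back-test of the dispatch. They call this *application-driven learning*. They prove that the estimates converge to the best parameters, first for independent and identically distributed (i.i.d.) data and then for stationary ergodic data.

Their motivating evidence comes from California, where operators bias load forecasts upward, among other actions taken ahead of the evening ramp. Their model, however, has no ramp limits, so each period is planned separately. In real-time operation, the range available to a generator depends on its previous output (see, e.g., Zhang et al. 2026). A forecast then affects all later dispatches, and the back-test becomes the simulation of a dynamical system. This paper asks how far the guarantees can be extended to that setting.

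### 1.1. Gap in the literature

Cost-oriented forecasts have also been developed by Morales et al. (2021) and Chen et al. (2022), and Ghadimi and Powell (2024) tune forecast corrections inside a rolling storage model. We know of no lower bound on the data needed to train a forecast for a ramp-limited dispatch.

The closest statistical results come from other fields. Ng and Jordan (2000) show that simulation-based policy search with Lipschitz dynamics of bounded complexity needs a number of scenarios polynomial in the horizon. For classical inventory policies, Xie et al. (2024) show that the number of sample trajectories needed grows at most logarithmically with the horizon. In the other direction, Koiran and Sontag (1998) show that the Vapnik–Chervonenkis dimension of a recurrent network can grow linearly with the input length. Lower bounds derived from that dimension use adversarial distributions on whole trajectories. They do not cover i.i.d. days, which an estimator can recombine into many synthetic trajectories.

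Regarding convergence, McGoff and Nobel (2020) show that fitting dynamical models of positive entropy can be inconsistent. Linear programs are also known to support complicated behavior. Dynamic ones can be chaotic (Nishimura and Yano 1996), and a lower-level program can extract the digits of a single upper-level variable (Sugishita and Carvalho 2025). These constructions are free to choose the dynamics or the constraint matrix. Here, each planning step is a single-period minimum-cost flow problem on two buses.

### 1.2. Objective and contribution

Our objective is to determine the statistical price of ramp limits. Under the assumptions of Section 2, we obtain the following results.

1. **A quadratic lower bound** (Theorem 1). On a fixed two-bus system with one bias parameter and i.i.d. days, every estimator needs $\Omega(H^2)$ days of data, in the worst case, to prepare a forecast for $H$ days of use. This is our main result.

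2. **A matching upper bound** (Theorem 2). For Lipschitz forecasts and fixed accuracy, $O(H^2)$ days suffice on every system. The bound drops to $O(H\log H)$ on one bus without reserves, and to $O(1)$ without ramp limits.

3. **Failure of the ergodic convergence theorem** (Theorem 3). With ramp limits, the back-test can report a saving by any prescribed factor while the fitted forecast multiplies the true cost by that factor. This persists for all large sample sizes.

4. **Extension of the i.i.d. convergence theorem** (Theorem 4). Convergence holds with ramp limits whenever arbitrarily long spells of nearly constant forecasts can occur.

The two negative results use specially designed systems and exact real arithmetic. Remark 1 discusses these restrictions.

## 2. Application-Driven Learning with Ramp Limits

We use the framework of Dias Garcia et al. (2021). In period $t$, the features $x_t$ give a forecast $\hat y_t=\Psi(\theta,x_t)$ of the vector $y_t$, where $\theta\in\Theta\subset\mathbb R^p$. A plan $z\in Z$ has a planning cost $G_p(z,\hat y_t)$ and an assessed cost $G_a(z,y_t)$. Each cost is a linear function of $z$ plus the value of a linear program whose right-hand side is affine in the two arguments.

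Let $g(z)$ be the subvector of generator outputs, and let $\rho^{up},\rho^{dn}$ be positive vectors. From a given $z_0\in Z$, the plans are

$$
z_t(\theta)=\arg\min_{z\in Z}\big\{G_p(z,\Psi(\theta,x_t)) : -\rho^{dn}\le g(z)-g(z_{t-1}(\theta))\le\rho^{up}\big\}. \tag{1}
$$

The *application-driven estimator* is any minimizer $\theta_T\in\Theta$ of the back-test cost

$$
\hat J_T(\theta)=\frac1T\sum_{t=1}^T G_a(z_t(\theta),y_t). \tag{2}
$$

Deleting the ramp constraints recovers the original method. We write $(X_t,Y_t)$ for random data and make two assumptions throughout.

**Assumption 1.** The set $Z$ is a nonempty bounded polyhedron, and $G_p(z,y)$ and $G_a(z,y)$ are finite for all $z\in Z$ and all $y$. The set $\Theta$ is nonempty and compact, $\Psi$ is continuous, and each $Y_t$ is integrable.

**Assumption 2.** Problem (1) has a unique solution for every forecast and every previous plan. Without ramp constraints it also has a unique solution, denoted $\zeta(\hat y)$.

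Our negative results need only the energy and reserve scheduling model with two buses and no reserves. A plan is then a vector $g$ of outputs between zero and capacity, and it is implemented as planned. Let $g^{(b)}$ be the total output at bus $b$. Both cost functions equal

$$
c^\top g+\lambda\min_{|f|\le F}\Big(|g^{(1)}-y^{(1)}-f|+|g^{(2)}-y^{(2)}+f|\Big). \tag{3}
$$

Here $f$ is the flow from bus 1 to bus 2, $F$ is the line limit, and $\lambda$ is the penalty for shedding or spillage. The costs $c_j$ are distinct and lie in $(0,\lambda)$. The feature is an external load forecast, and only a bias at bus 1 is learned:

$$
\Psi(\theta,x)=x+(\theta,0),\qquad \Theta=[0,1]. \tag{4}
$$

We call (1)–(4) a *two-bus system*. The data are *unbiased* if $X_t$ is the conditional mean of $Y_t$ given $X_t$ and the past. In that case the population least-squares estimate is $\theta=0$. The *single-bus model* replaces (3) by $c^\top g+\lambda|\sum_jg_j-y|$ and allows any $\Psi$.

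These models satisfy Assumption 2. Planning is a minimum-cost flow problem on the buses and a source node, and the difference of two optimal flows decomposes into cycles of zero cost. Each cycle has exactly two arcs at the source. Their costs can cancel only if both are penalty arcs, so the optimal outputs coincide.

## 3. A Motivating Example

A small system shows how ramp limits amplify a bias. Units 1 and 2 are at bus 2, units 3 and 4 are at bus 1, and unit $j$ has cost $j$. The capacities are $25,40,40,40$ MW and the line limit is 10 MW. Units 1–3 can move 10 MW per hour, except that unit 1 can descend by 20 MW. Unit 4 can move freely.

Suppose units 1–3 start at $(10+a,\,10-a,\,20+b)$, and put $w=a+b$. For $|a|,|b|,\theta\le1$, a three-hour load cycle is dispatched as follows. The nodal prices certify optimality.

| Forecast | Prices | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|---|
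| $(10+\theta,30)$ | $(2,2)$ | $20+a$ | $10-w+\theta$ | $10+b$ | $0$ |
| $(10+\theta,45)$ | $(3,3)$ | $25$ | $20-w+\theta$ | $10+w$ | $0$ |
| $(40+\theta,10)$ | $(4,1)$ | $10+w-\theta$ | $10-w+\theta$ | $20+w$ | $10-w+\theta$ |

The last row has the form of the starting point, with $w$ replaced by $2w-\theta$. From $a=b=0$, we get $w=-(2^n-1)\theta$ after $n$ cycles, as long as the table applies. A bias of 1 kW therefore moves unit 3 by more than 1 MW within eleven cycles.

In this way, successive digits of $\theta$ can influence successive days. The systems behind our theorems exploit this effect over an unlimited horizon.

## 4. Sample-Size and Convergence Results

The proofs of the results in this section are in Appendix A.

### 4.1. The amount of data needed

Call a block of $L$ consecutive periods a *day*, where $L$ is fixed. Suppose the data of successive days are i.i.d. with an unknown law $P$. A parameter used for $H$ days, starting from $z_0$, has expected cost per period

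$$
J^P_H(\theta)=\mathbb E_P\,\hat J_{HL}(\theta).
$$

An *estimator* $\hat\theta$ is any function, possibly randomized, from $N$ independent training days to $\Theta$. It may depend on the system and on $H$.

**Theorem 1.** *For every $\Gamma>1$, there are a two-bus system, a day length $L$, an initial dispatch and constants $c_0,J_0,H_0>0$ with the following property. For each $H\ge H_0$, there is a finite family $\mathcal P_H$ of day laws such that:*

*(i) the data are unbiased, nonnegative and bounded uniformly in $H$;*

*(ii) $\min_\theta J_H^P(\theta)\le J_0$ for every $P\in\mathcal P_H$;*

*(iii) every estimator based on $N\le c_0H^2$ days satisfies $\mathbb E_P\,J^P_H(\hat\theta)\ge\Gamma J_0$ for some $P\in\mathcal P_H$.*

The system does not depend on $H$. The bound covers all estimators, including those that use regularization, cross-validation or resampling of days. The next result shows that the exponent 2 is exact.

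**Theorem 2.** *Suppose that $\Psi$ is Lipschitz in $\theta$, uniformly in $x$. There is a constant $C$, depending only on the model and $L$, with the following property. For every $H\ge1$ and $\varepsilon\in(0,1/2]$, some estimator satisfies*

$$
\mathbb E_P\,J_H^P(\hat\theta)\le\min_\theta J_H^P(\theta)+\varepsilon\quad\text{for all }P,
$$

*provided that one of the following holds:*

*(i) $N\ge C\varepsilon^{-2}H\,(H+\log(1/\varepsilon))$;*

*(ii) the model is the single-bus model and $N\ge C\varepsilon^{-2}H\log(H/\varepsilon)$;*

*(iii) there are no ramp constraints and $N\ge C\varepsilon^{-2}\log(1/\varepsilon)$.*

The estimator cuts the history into blocks, restarts the back-test in each block, and minimizes over a grid. The covering argument is standard (cf. Ng and Jordan 2000). Part (ii) adds a stability property of the merit order.

**Corollary 1.** *On the system of Theorem 1, for every sufficiently small fixed $\varepsilon>0$, the number of days needed to guarantee an expected excess cost of at most $\varepsilon$ has exact order $H^2$.*

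### 4.2. Convergence of the application-driven estimator

We now return to the uninterrupted back-test (2). Let $J(\theta)$ denote the almost sure limit of $\hat J_T(\theta)$, when it exists. Without ramp limits, $\theta_T$ approaches the minimizers of $J$ whenever $(X_t,Y_t)$ is stationary and ergodic, by the argument for Theorem 2 of Dias Garcia et al. (2021). That conclusion cannot be extended to (1).

**Theorem 3.** *For every $\Gamma>1$, there are a two-bus system and a bounded, nonnegative, unbiased, stationary ergodic data process with the following properties. The process consists of i.i.d. days observed from a random time of day, and $z_0$ is a prescribed function of that time.*

*(i) The limit $J(\theta)$ exists for every $\theta$, and $J$ is deterministic, positive and continuous.*

*(ii) With probability 1, for all large $T$, every minimizer $\theta_T$ of (2) satisfies*

$$
\hat J_T(\theta_T)\le\frac1\Gamma\min_\theta J(\theta)\qquad\text{and}\qquad J(\theta_T)\ge\Gamma J(0).
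$$

The daily cycle matters in this example. If the forecast stays nearly constant for long enough, the dispatch forgets its past.

**Theorem 4.** *Let $(X_t,Y_t)$ be stationary and ergodic. Suppose that, for all $k\ge1$ and $\delta>0$,*

$$
\mathbb P\Big(\max_{\theta\in\Theta}\|\Psi(\theta,X_{t+1})-\Psi(\theta,X_{t})\|\le\delta\ \text{ for }t=1,\dots,k\Big)>0. \tag{5}
$$

*Then, with probability 1, $\hat J_T$ converges uniformly to a deterministic continuous function $J$ that does not depend on $z_0$. Consequently, the distance from $\theta_T$ to the set of minimizers of $J$ tends to zero.*

Condition (5) holds for i.i.d. periods, because any number of consecutive features can fall near one point of their support. For a similar reason, it holds for stationary Gaussian autoregressions with nonsingular innovations and lagged loads as features.

**Remark 1.** The systems in Theorems 1 and 3 have many generators, long days and a high penalty $\lambda$, all depending on $\Gamma$. Both proofs use the unlimited precision of $\theta$, and Theorem 1 also uses exponentially small load variations. If $\theta$ is restricted to $2^b$ values, the proof of Theorem 2 shows that $O(Hb/\varepsilon^2)$ days suffice to compete with the best of them. Our results limit the guarantees that can be proved in general. They make no claim about typical networks.

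## 5. Construction Methodology

Both negative results rest on two tools. The first makes a two-bus dispatch follow a chosen recursion. The second stores a sequence of signs in the bias.

### 5.1. Realizing a recursion by dispatch

A *circuit* is a map built from its arguments and constants by finitely many additions, sign changes and positive parts $a_+=\max\{a,0\}$. Circuits can form integer multiples, absolute values, minima and maxima. They can also form the truncation $[a]_m=\max\{-m,\min\{a,m\}\}$, for $m\ge0$.

**Proposition 1.** *Let $U$ be a bounded set of input vectors. Let $\Phi(s,u,\theta)\in\mathbb R^k$ and $\psi(s,\theta)\in\mathbb R$ be circuits, with $\Phi$ bounded on $\mathbb R^k\times U\times[0,1]$. Fix $\mu\in[0,1]$ and $\eta>0$. There are a two-bus system, a day length $L$, a periodic nominal dispatch, a constant $C_*>0$, and bounded nonnegative daily profiles*

$$
X(u)\quad\text{and}\quad Y(u,\sigma)=X(u)+\sigma\,\Xi\qquad(u\in U,\ \sigma=\pm1),
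$$

*with $\Xi$ fixed, that have the following property.*

*Suppose day $n$ has features $X(u_n)$ and loads $Y(u_n,\sigma_n)$, and day 1 starts from the nominal dispatch. For $\theta\in[0,1]$, put $s_0=0$ and $s_n=\Phi(s_{n-1},u_n,\theta)$. Then the assessed cost $C_n$ of day $n$ is a fixed continuous function of $(s_{n-1},u_n,\sigma_n,\theta)$, and*

$$
0\le C_n/C_*-\big(\mu-\sigma_n\psi(s_n,\theta)\big)_+\le\eta. \tag{6}
$$

*If the system starts from the nominal dispatch during day 0, the same holds for $n\ge1$, with $s_0$ a continuous function of $(u_0,\theta)$.*

Appendix B gives the construction. Numbers are stored as deviations from nominal outputs. A unit moving at its ramp limit keeps its deviation, a unit that reaches a capacity bound loses it, and the marginal unit absorbs the change. Switching the line between congested and uncongested states allows a number to be copied.

### 5.2. Storing signs in the bias

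Let $W(a)$ be the distance from $a$ to the nearest even integer, and let $\tau=(64\theta-32)_+$. For $u_n\in[0,2]$, consider

$$
s_n=W\big(12\min\{|s_{n-1}|,\tau,1\}+u_n+\tau\big),\qquad v_n=[6s_n-3]_1. \tag{7}
$$

The argument of $W$ lies in $[0,46]$. On this interval $W(a)=a+2\sum_{i=1}^{45}(-1)^i(a-i)_+$, so (7) is given by circuits. The next lemma is a version of the familiar encoding of a sequence in one real number (see Siegelmann and Sontag 1994, Koiran and Sontag 1998).

**Lemma 1.** *Let $s_0$ be a continuous function of $\theta$. For any $u_1,\dots,u_m\in[0,2]$ and any prescribed vector in $\{-1,1\}^m$, some $\theta\in(1/2,1]$ makes $(v_1,\dots,v_m)$ equal to that vector.*

### 5.3. Outline of the lower bound

We hide order $H$ signs in the law of a day. Each day gives a noisy observation of one randomly chosen sign, with an advantage of order $H^{-1/2}$ over guessing. A bias that stores the correct signs lets the dispatch combine order $H$ observations into a reliable signal, which lowers the cost. Learning one sign takes order $H$ observations of it, and hence order $H^2$ days.

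The difficulty is that observations arrive in random order, while (7) releases the stored signs in a fixed order, one per day. We resolve it by adding each observation to one base-5 digit of a single number. The digits are later read in order, and we show that interference between them does not destroy the signal.

## 6. Conclusions

Ramp limits change what can be guaranteed for application-driven learning. With i.i.d. days and fixed accuracy, the worst-case data requirement grows from a constant to the square of the deployment horizon. Two buses and one parameter are enough for this to happen. The convergence theorem for i.i.d. periods extends to ramp limits, while the theorem for stationary ergodic data does not.

We have not determined the optimal joint dependence on $H$ and $\varepsilon$, or whether $H\log H$ is necessary on one bus. It would also be useful to find conditions, checkable on a real network with a daily load cycle, that rule out the amplification seen in Section 3.

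## Appendix A. Proofs of Theorems

We use three standard facts about the model. First, $G_p$ and $G_a$ are Lipschitz, since by duality each is a maximum of finitely many affine functions. Second, the solution set of a solvable linear program is Lipschitz in its right-hand side (Mangasarian and Shiau 1987). Hence the solution of (1) is Lipschitz in the forecast and the previous plan.

Third, the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant depending only on the matrix (Hoffman 1952). Applying this to the optimal set of the planning program without ramp constraints gives a constant $C_2>0$ such that

$$
\|z-\zeta(\hat y)\|\le C_2\,e(z,\hat y),\qquad e(z,\hat y):=G_p(z,\hat y)-G_p(\zeta(\hat y),\hat y), \tag{8}
$$

for all $z\in Z$ and all $\hat y$.

### Proof of Lemma 1

Use $\tau\in[1,32]$ as the parameter. The argument of $W$ in $s_1$ is continuous in $\tau$. It is at most 15 at $\tau=1$ and at least 32 at $\tau=32$. Consider the first values of $\tau$ at which it equals $15,16,\dots,32$. Two consecutive ones are at most $31/17<2$ apart. They bound an interval $V_1$ with $s_1(V_1)=[0,1]$.

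Suppose $V_n$ is a closed interval of length less than 2 with $s_n(V_n)=[0,1]$. By continuity, $s_n$ maps some closed subinterval $V_{n+1}$ onto $[2/3,1]$ or onto $[0,1/3]$, whichever gives the prescribed value of $v_n$.

On $V_{n+1}$, the range of $12s_n+u_{n+1}+\tau$ has length at least $4-2=2$, a full period of $W$. Thus $s_{n+1}(V_{n+1})=[0,1]$, and the induction continues. Any point of $V_{m+1}$ has the required signs. *Q.E.D.*

### Proof of Theorem 1

**Step 1: the system.** The state is $(s,r,w,\beta,\beta')$, and the input is $(u,\delta,\nu,\nu')\in[-1,1]\times[0,1]^3$. The variables $s_n$ and $v_n$ follow (7) with its input set to zero, so they depend only on $\theta$. The other variables follow

$$
\begin{aligned}
\beta_n&=[2\beta_{n-1}+\nu]_2, & \phi_n&=(\beta_n-1)_+,\\
\beta'_n&=[2\beta'_{n-1}+\nu']_2, & \phi'_n&=(\beta'_n-1)_+,\\
r_n&=[r_{n-1}+u_n]_{1-\phi_n}+[\Lambda_\delta(5r_{n-1})]_{\phi_n}, & \tilde r_n&=[r_n]_{\phi_n},\\
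w_n&=\big[w_{n-1}+|v_n+\tilde r_n|-|v_n-\tilde r_n|+[w_{n-1}]_{\phi'_n}\big]_1,
\end{aligned}
\tag{9}
$$

where $\Lambda_\delta(a)=a+2[a]_\delta-2[a]_{3\delta}$. This is a bounded circuit.

Apply Proposition 1 with $\psi=1-w$, $\mu=0$ and $\eta=1/(12\Gamma)$. This fixes the system, independently of $H$. Put $J_0=C_*/(4\Gamma L)$.

**Step 2: the laws.** Choose $\kappa>0$ with $\exp(-\kappa^2/50)\le\eta$, and set

$$
h=\lfloor\eta H/53\rfloor,\qquad M=50h,\qquad \gamma=\kappa/\sqrt h.
$$

Take $H$ large enough that $h\ge9$, $\gamma\le1/2$ and $\kappa\sqrt h\ge10$. Three inputs are the same every day:

$$
\delta=\frac1{102h},\qquad \nu=\frac1{2^h-1},\qquad \nu'=\frac1{2^{52h}-1}.
$$

They give $\phi_n=\mathbf 1\{n>h\}$ and $\phi'_n=\mathbf 1\{n>52h\}$.

For $\omega\in\{-1,1\}^M$, define the law $P_\omega$ as follows. Draw $I_n$ uniformly from $\{1,\dots,M\}$, a sign $B_n$ with $\mathbb E[B_n\mid I_n]=\gamma\omega_{I_n}$, and an independent fair sign $\sigma_n$. Set

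$$
u_n=4\delta B_n5^{-h-I_n-1}.
$$

These laws form $\mathcal P_H$ and satisfy (i). Since $\sigma_n$ is independent of $w_n$, inequality (6) gives

$$
0\le\frac L{C_*}J_H^{P_\omega}(\theta)-\frac1H\sum_{n=1}^H\frac{1-\mathbb E w_n}2\le\eta. \tag{10}
$$

**Step 3: the trajectory of a good bias.** Let $\Lambda$ be the function of period 4 with $\Lambda(a)=a$ on $[-1,1]$ and $\Lambda(a)=2-a$ on $[1,3]$. It is odd and 1-Lipschitz, and $\Lambda_\delta(a)=\delta\Lambda(a/\delta)$ for $|a|\le5\delta$. Moreover, $\Lambda(a)$ is congruent to $a$ or $2-a$ modulo 4, and $\Lambda(2-a)=\Lambda(a)$. Hence $\Lambda(5\Lambda(a))=\Lambda(5a)$.

During the first $h$ days, $w_n=0$ and $r_n$ sums the inputs, with $|r_h|\le\delta$. Later values of $u_n$ are ignored, and $r_{h+i}=\delta\Lambda(5^ir_h/\delta)$. Dropping multiples of 4, we obtain $r_{2h+j}=\delta R_j$ for $j\ge1-h$, where

$$
R_j=\Lambda\Big(\sum_{m=1}^h a_{jm}\Big),\qquad a_{jm}=4B_m5^{\,j-I_m-1}\mathbf 1\{I_m\ge j\}.
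$$

In particular, $r_n=0$ for $n>52h$.

Put $\omega_j=1$ for $j\le0$. By Lemma 1, choose $\theta$ with $v_{2h+j}=\omega_j$ for $1-h\le j\le M$. If $v=\pm1$ and $|r|\le1$, then $|v+r|-|v-r|=2vr$. Since $2\delta\cdot51h=1$, the truncation of $w_n$ is inactive through day $52h$. Therefore

$$
w_{52h}=2\delta S,\qquad S=\sum_{j=1-h}^M\omega_jR_j.
$$

Afterwards $w_n=[2w_{n-1}]_1$. Since $2^h\ge51h$, the event $S\ge1$ implies $w_n=1$ for all $n\ge53h$.

**Step 4: the event $S\ge1$ is likely.** Fix $1\le j\le M$. Summing geometric series gives

$$
|a_{jm}|\le\frac45,\qquad \mathbb E|a_{jm}|\le\frac1M,\qquad \omega_j\,\mathbb E\sum_ma_{jm}\ge\frac{\gamma h}M\Big(\frac45-\frac15\Big). \tag{11}
$$

The remainder $D(a)=a-\Lambda(a)$ is odd, is 2-Lipschitz, and vanishes on $[-1,1]$. Independently for each $m$, couple $B_m$ with a fair sign $B'_m$, independent of $I_m$, so that $\mathbb P(B_m\ne B'_m\mid I_m)=\gamma/2$. Define $a'_{jm}$ using $B'_m$. Then

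$$
\mathbb E D\Big(\sum_ma'_{jm}\Big)=0,\qquad \mathbb E|a_{jm}-a'_{jm}|\le\frac\gamma M.
$$

Both remainders vanish unless $\sum_l|a_{jl}|>1$. Hence

$$
\Big|D\Big(\sum_m a_{jm}\Big)-D\Big(\sum_m a'_{jm}\Big)\Big|\le2\sum_m|a_{jm}-a'_{jm}|\;\mathbf 1\Big\{\sum_{l\ne m}|a_{jl}|>\frac15\Big\}.
$$

Each indicator is independent of the factor before it. By Markov's inequality, its mean is at most $5h/M=1/10$. Thus $|\mathbb E D(\sum_ma_{jm})|\le\gamma h/(5M)$, and (11) gives

$$
\omega_j\,\mathbb ER_j\ge\frac{2\gamma h}{5M}.
$$

For $j\le0$ we have $\mathbb E|R_j|\le5^{j-1}h/M$, and these bounds sum to less than 1. It follows that $\mathbb ES\ge\frac25\kappa\sqrt h-1$.

Since $\sum_j|a_{jm}|\le1$, changing one pair $(I_m,B_m)$ changes $S$ by at most 2. The bounded-differences inequality (McDiarmid 1989) gives $\mathbb P(S\le\mathbb ES-t)\le\exp(-t^2/(2h))$. Taking $t=\kappa\sqrt h/5$ yields $\mathbb P(S<1)\le\eta$.

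By Step 3 and (10),

$$
\frac L{C_*}J_H^{P_\omega}(\theta)\le\frac{53h}H+2\eta\le\frac1{4\Gamma}.
$$

This proves (ii).

**Step 5: no estimator finds a good bias.** Draw $\omega$ uniformly. Condition on the training variables $(I,B,\sigma)$ and on the estimator's randomness, which fixes $\hat\theta$. Let $N_j$ be the sum of the training signs $B$ over days with $I=j$. The coordinates $\omega_j$ are conditionally independent, with means

$$
m_j=\tanh(N_j\operatorname{artanh}\gamma).
$$

We have $|m_j|\le2\gamma|N_j|$ and $\mathbb EN_j^2\le N/M+(\gamma N/M)^2$. Therefore

$$
\mathbb E\sum_jm_j^2\le4\gamma^2\big(N+\gamma^2N^2/M\big). \tag{12}
$$

Let $Q$ be the conditional law of the first $h$ pairs $(I_n,B_n)$ of the deployment. Let $Q_0$ be the uniform law on such sequences. We compare them by the second-moment method used in testing lower bounds (e.g., Paninski 2008).

Let $\omega,\omega'$ be independent draws from the posterior, and put $a=\gamma^2h/M\le\gamma^2$. Then

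$$
\begin{aligned}
\mathbb E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2
&=\mathbb E\Big(1+\frac{\gamma^2}M\sum_j\omega_j\omega'_j\Big)^h\\
&\le\prod_j\big(\cosh a+m_j^2\sinh a\big)\\
&\le\exp\Big(\frac{M\gamma^4}2+\gamma^2\sum_jm_j^2\Big).
\end{aligned}
$$

By Jensen's inequality, the logarithm of the left-hand side bounds the Kullback–Leibler divergence. Averaging over the training data and using (12),

$$
\mathbb E\,\mathrm{KL}(Q\|Q_0)\le\frac{25\kappa^4}h+4\kappa^4\frac N{h^2}+\kappa^6\Big(\frac N{h^2}\Big)^2.
$$

For suitable $c_0$ and $H_0$, this is at most $1/8$ whenever $H\ge H_0$ and $N\le c_0H^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then bounds the expected total variation distance by $1/4$.

For every fixed $\theta$ and $n$, the variable $w_n\in[-1,1]$ is a function of the first $h$ pairs. By (9), it changes sign when all the $B_m$ do. Its mean under $Q_0$ is therefore zero, so its overall mean at $\theta=\hat\theta$ is at most $1/2$.

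By (10), the expected cost of $\hat\theta$, averaged over $\omega$, is at least $C_*/(4L)=\Gamma J_0$. Some $\omega$ attains this bound, which proves (iii). *Q.E.D.*

### Proof of Theorem 2 and Corollary 1

Subtract $G_a(z_0,y_t)$ from the cost of each period. This leaves differences between parameters unchanged and makes the costs uniformly bounded.

Suppose $\hat J_{HL}$ is $K_H$-Lipschitz in $\theta$ for all data, with $K_H\ge1$. Choose an $\varepsilon/(2K_H)$-net $\mathcal N$ of $\Theta$ with $\log|\mathcal N|=O(\log(K_H/\varepsilon))$. Split the history into $m=\lfloor N/H\rfloor$ blocks of $H$ days, and run each from $z_0$. Let $\hat\theta$ minimize the average block cost over $\mathcal N$. Hoeffding's inequality and a union bound show that the expected excess cost is at most

$$
\frac\varepsilon2+O\Big(\sqrt{\log(2|\mathcal N|)/m}\Big). \tag{13}
$$

The Lipschitz property of (1) gives

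$$
\|z_t(\theta)-z_t(\theta')\|\le C_1\big(\|z_{t-1}(\theta)-z_{t-1}(\theta')\|+\|\theta-\theta'\|\big).
$$

Thus we can take $K_H=\exp(O(H))$, and (13) proves (i). Without ramp constraints, $J_H^P=J_1^P$, so blocks of one day give (iii).

For (ii), number the $q$ units by increasing cost. Given its previous output $o_j$, unit $j$ has a feasible interval $[l_j(o_j),u_j(o_j)]$. Both endpoints are nondecreasing and 1-Lipschitz in $o_j$. The merit-order dispatch has the form

$$
g_j(\pi,o)=(1-\alpha_j)\,l_j(o_j)+\alpha_j\,u_j(o_j),\qquad \alpha_j=\min\{1,(\pi-j+1)_+\},
$$

for some $\pi\in[0,q]$. Total output is at most the forecast if $\pi>0$, and at least the forecast if $\pi<q$.

Compare two situations $(o,\hat y,\pi)$ and $(o',\hat y',\pi')$ with $\pi\ge\pi'$. Monotonicity in $\pi$ and in $o_j$ gives

$$
\sum_j(g'_j-g_j)_+\le\sum_j(o'_j-o_j)_+.
$$

If $\pi=\pi'$, the same holds with the situations exchanged. If $\pi>\pi'$, then $\sum_j(g_j-g'_j)\le\hat y-\hat y'$. In both cases the norm $\|d\|_*=\max\{\sum_j(d_j)_+,\sum_j(-d_j)_+\}$ satisfies

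$$
\|g-g'\|_*\le\|o-o'\|_*+|\hat y-\hat y'|.
$$

Hence $K_H=O(H)$, and (13) proves (ii).

Corollary 1 follows from (i) and Theorem 1 for any $\varepsilon<\min\{1/2,(\Gamma-1)J_0\}$. *Q.E.D.*

### Proof of Theorem 3

Apply Proposition 1 to the recursion (7), with

$$
\psi(s,\theta)=[6s-3]_{\min\{2\theta,1\}},\qquad \mu=\frac1{6\Gamma},\qquad \eta=\frac\mu{2\Gamma}.
$$

Let the $u_n$ be uniform on $[0,2]$ and the $\sigma_n$ be fair signs, all independent. Start at a uniformly random time of day, from the nominal dispatch. The resulting process is stationary, ergodic and unbiased.

Multiply $J$ and $\hat J_T$ by $L/C_*$, which does not affect the claims. Incomplete days contribute $O(1/T)$ to $\hat J_T$, uniformly in $\theta$.

For fixed $\theta$, each $s_n$ with $n\ge1$ is uniform on $[0,1]$ and independent of everything before day $n$. Therefore the triples $(s_{n-1},u_n,\sigma_n)$, for $n\ge2$, have a common law that does not depend on $\theta$. They are i.i.d. along the even indices and along the odd indices. The strong law gives the limit $J(\theta)$, and dominated convergence gives its continuity.

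Write $\psi_n=\psi(s_n,\theta)$, and note that $\mathbb E\,\sigma_n\psi_n=0$. At $\theta=0$ we have $\psi_n=0$. For $\theta\ge1/2$, the event $\sigma_n\psi_n=-1$ has probability $1/3$. Thus (6) gives

$$
\min_\theta J(\theta)\ge\mu,\qquad J(0)\le2\mu,\qquad J(\theta)\ge\tfrac13\ge\Gamma J(0)\ \text{ for }\theta\ge\tfrac12. \tag{14}
$$

This proves (i).

For $\theta\le1/2$, we have $\tau=0$ and $s_n=W(u_n)$. The averages of $\sigma_n\psi_n$ are then 2-Lipschitz in $\theta$. With probability 1, they tend to zero at every rational $\theta$, and hence uniformly on $[0,1/2]$. Since $a_+\ge a$, inequality (6) yields

$$
\liminf_{T\to\infty}\ \min_{\theta\le1/2}\hat J_T(\theta)\ge\mu.
$$

On the other hand, Lemma 1 provides, for each $T$, a parameter $\theta>1/2$ with $\psi_n=\sigma_n$ on every complete day $n\ge1$ of the sample. Hence $\min_\theta\hat J_T(\theta)\le\eta+O(1/T)$, which is eventually below $\mu/\Gamma$. For large $T$, every minimizer therefore exceeds $1/2$, and (14) proves (ii). *Q.E.D.*

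### Proof of Theorem 4

We construct times at which the dispatch forgets its past, following the method of renovating events (Borovkov 1998). The gap $e(z,\hat y)$ in (8) is bounded by a constant $\bar e$, and is Lipschitz in $\hat y$ with a constant $C_3$.

Choose $r>0$ so that every change of plan of norm at most $r$ respects the ramp limits. Choose $\alpha\in(0,1]$ with $\alpha\operatorname{diam}Z\le r$. Then $(1-\alpha)z_{t-1}+\alpha\zeta(\hat y_t)$ is feasible in (1). By convexity, $e_t=e(z_{t-1},\hat y_t)$ satisfies

$$
e_{t+1}\le(1-\alpha)e_t+C_3\|\hat y_{t+1}-\hat y_t\|.
$$

Choose $k$ and $\delta$ so that $(1-\alpha)^k\bar e+C_3\delta/\alpha\le r/C_2$. Call $t$ a *reset time* if the $k$ forecast increments ending at $t$ have norm at most $\delta$ for all $\theta$.

At a reset time $t>k$, inequality (8) gives $\|z_{t-1}-\zeta(\hat y_t)\|\le r$. The plan $\zeta(\hat y_t)$ is then feasible in (1), so $z_t=\zeta(\hat y_t)$ for every $\theta$ and $z_0$.

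Extend the data process to all integer times. By (5) and ergodicity, reset times occur infinitely often in both directions. Define $\tilde z_t(\theta)$ by starting from $\zeta$ at the last reset time not later than $t$, and then following (1). After an almost surely finite time, $z_t(\theta)=\tilde z_t(\theta)$ for all $\theta$.

The functions $\theta\mapsto G_a(\tilde z_t(\theta),Y_t)$ form a stationary ergodic sequence of continuous functions on a compact set. They are dominated by a constant times $1+\|Y_t\|$, which is integrable. Averages of such a sequence converge uniformly to their continuous mean with probability 1 (Dias Garcia et al. 2021, Lemma 1). The same therefore holds for $\hat J_T$. Compactness of $\Theta$ gives the convergence of the minimizers. *Q.E.D.*

## Appendix B. Complete Construction of the Two-Bus System

This appendix proves Proposition 1.

### B.1. Units and periods

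All *slow* units have the same upward and downward ramp limit $\rho$, chosen in Section B.5. The line limit is $F=\rho$. There are also five *fast* units, each with capacity and ramp limits $4\rho$. The costs are $1,2,3,\dots$ in the following order:

1. a fast *base* unit at bus 1, then one at bus 2;
2. slow *work* units, each at one of the buses;
3. a fast *middle* unit at bus 2, then one at bus 1;
4. slow *carry* units $k,k-1,\dots,1$, all at bus 1;
5. a fast *peak* unit at bus 2.

Each period of the day has one of five types. The first three are called *idle*.

| Type | Marginal units | Nominal flow |
|---|---|---|
| Low | base unit at bus 2 | 0 |
| Middle | middle unit at bus 2 | 0 |
| High | peak unit | 0 |
| Global write to slow unit $j$ | $j$ | 0 |
| Local write to work unit $j$ at bus $b$ | $j$ and the middle unit at the other bus | $F$, out of bus $b$ |

With one marginal unit, its cost is the price at both buses. In a local write, each bus has the price of its own marginal unit.

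In the *nominal dispatch*, a nonmarginal unit takes its highest feasible output if its cost is below its bus price, and its lowest otherwise. A marginal fast unit produces $2\rho$. A marginal slow unit keeps its previous output. The *nominal loads* are those that balance this dispatch with the nominal flow.

The profile $X(u)$ equals the nominal loads, except in some local writes at bus 1. There we add an *offset* $a$ to the load at bus 1. Each offset is a constant or a coordinate of $u$. Let $\bar a$ bound their absolute values.

A slow unit $j$ has capacity $\rho K_j$ for an integer $K_j$. Its nominal output divided by $\rho$ is an integer, called its *level*. We will ensure that levels repeat daily and that a marginal slow unit has a level between 1 and $K_j-1$.

### B.2. Evolution of the deviations

Call the difference $d_j$ between the actual and nominal outputs of a slow unit its *token*. Put

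$$
\Delta_1=\sum_{j\text{ at bus }1}d_j-\theta,\qquad \Delta_2=\sum_{j\text{ at bus }2}d_j.
$$

Consider the following rules, which do not involve $\rho$.

- **Upward move.** A nonmarginal slow unit directed upward keeps its token if it starts at level $K_j-2$ or lower. The token becomes $\min\{d_j,0\}$ from level $K_j-1$, and 0 from level $K_j$.
- **Downward move.** The unit keeps its token if it starts at level 2 or higher. The token becomes $\max\{d_j,0\}$ from level 1, and 0 from level 0.
- **Write.** The marginal slow unit receives the token that makes $\Delta_1+\Delta_2=0$ in a global write. In a local write at bus $b$, it receives the token that makes $\Delta_b=a$, where $a=0$ if there is no offset.

These rules describe the solution of (1) as long as they maintain

$$
\|d\|_1+1+\bar a\le\rho/2. \tag{15}
$$

To verify this, put each nonmarginal unit at the end of its actual feasible interval indicated by its price. This gives the first two rules. Let the marginal units balance the forecast, keeping the flow at its limit in a local write. This gives the third rule.

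By (15), a marginal slow unit moves by at most $\rho$ and stays within its capacity bounds. A marginal fast unit stays within $[0,4\rho]$. Outside local writes the flow is $\Delta_1$, which respects the line limit. In a local write the flow is at its limit toward the higher price.

All prices lie in $(0,\lambda)$, and no shedding or spillage is planned. Complementary slackness therefore proves optimality, and the optimal dispatch is unique.

### B.3. The daily schedule

The day has three parts.

1. At least $k+1$ *work steps*. Each consists of three middle periods and one write to a work unit of its own. Work units written later are given lower costs.
2. A *storing step* for each carry unit. It consists of three high periods and two global writes to that unit.
3. A *night* of $\bar K+3$ high periods followed by $\bar K+k$ low periods. Here $\bar K$ is one more than the number of periods in the first two parts.

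At the start of the day, work units have level 0 and token 0. Carry unit $i$ has level $4i+1$.

**Work units.** Ignore capacities for the moment. Let $\ell_{j,m}$ be the level of work unit $j$ after the three idle periods of step $m$. The unit rises in these periods and loses at most one level during the rest of a step. Thus $\ell_{j,1}=3$ and $\ell_{j,m+1}\ge\ell_{j,m}+2$. In particular, its level never exceeds $\ell_{j,m}-2$ before the second idle period of step $m$.

For a unit written before step $m$, the choice of capacity therefore gives three options.

- **Erase in step $m$.** Take $K_j=\ell_{j,m}-1$. The token is preserved until step $m$ and becomes zero before that step's write.
- **Clip in step $m$.** Take $K_j=\ell_{j,m}$. The token is preserved until step $m$ and becomes $\min\{d_j,0\}$ before the write. We use this option only when step $m$ writes locally at the same bus. The unit written is cheaper, so unit $j$ descends one level. Its remaining token is then erased in the idle periods of step $m+1$.
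- **Keep.** Take $K_j=\bar K$. The token is preserved until the night.

In each case, the unit is at an interior level when written, and its token is zero before that. All these capacities are at most $\bar K$. The night thus returns every work unit to level 0 and token 0.

**Carry units.** These units are directed downward in all four periods of every work step. Carry unit $i$ reaches level 1 after $i$ steps with its token intact. The token is erased in the idle periods of step $i+1$. The unit then stays at level 0 until the storing steps.

In each storing step, carry unit $i$ first rises three levels. It then rises two more if a more expensive carry unit is written, descends two if a cheaper one is written, and stays put if it is written itself. It never descends from a level below 2, so its new token is preserved. After all storing steps, its level is

$$
3k+2(i-1)-2(k-i)=k+4i-2.
$$

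The night changes this by $3-k$, returning it to $4i+1$ with the token intact. We give carry units capacities that exceed all their levels by at least 2.

During a write, only the token of the written unit can change. Hence the second write of a storing step repeats the first.

### B.4. Evaluating the circuits

Suppose the carry tokens at the start of the day are $s^1,\dots,s^k$. Make the first $k+1$ steps local writes at bus 1 without offsets. The first produces the token $\theta-\sum_is^i$ and makes $\Delta_1=\Delta_2=0$. In step $i+1$, carry unit $i$ is erased, so the write produces $s^i$.

Each of the following operations starts and ends with $\Delta_1=\Delta_2=0$.

- **Input.** A local write at bus 1 with offset $a$ produces $a$. A second one, without offset, produces $-a$.
- **Sum.** Erase tokens $v$ and $v'$ at one bus and write locally there. This produces $v+v'$.
- **Copy.** Erase a token $v$ at bus $b$ and write globally at the other bus, producing $v$. Write locally at $b$, producing $v$ again. Finally, write locally at the other bus, producing $-v$.
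- **Positive part.** Clip a token $v$ and write locally at its bus, producing $v_+$. The next step erases the remainder, and another local write there restores the balance.
- **Store.** In a storing step, erase a token $v$ at bus 1. The carry unit receives $v$.

Repeated copying supplies any number of tokens $v$ and $-v$ at either bus. We can therefore recover $\theta$ by summation and evaluate any circuit in $(s,u,\theta)$.

On day $n$, we compute $s_n=\Phi(s_{n-1},u_n,\theta)$ and $A\psi(s_n,\theta)$, where $A$ is a power of 2. We then copy the token $A\psi(s_n,\theta)$ from bus 2 to bus 1. Call the global write of this copy the *test period*. Its planned flow is

$$
f=\Delta_1=A\psi(s_n,\theta).
$$

Finally, we store $s_n$ in the carry units. Each doubling takes a fixed number of steps, so $L=O(1+\log A)$.

### B.5. Constants and assessed costs

First choose $A$ so large that $(L+1)/(2A)\le\eta$. This fixes the schedule.

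Under the rules of Section B.2, a write at most doubles $\|d\|_1+1+\bar a$, and an idle period does not increase it. After each complete day, the only nonzero tokens are coordinates of the bounded map $\Phi$. A partial day started from $d=0$ ends with zero work tokens and bounded carry tokens, which are continuous in $(u_0,\theta)$.

The left-hand side of (15) is therefore bounded, uniformly over time, inputs and $\theta$. Choose $\rho\ge A$ so that (15) always holds. Then choose $\lambda$ larger than every unit cost and every possible daily generation cost.

The realized loads equal $X(u)$, except in the test period, where we add

$$
(\xi,-\xi),\qquad \xi=\sigma(F+\mu A).
$$

The base units ensure that nominal loads are at least $2\rho$ in every period and at least $4\rho$ in the test period. Thus all loads are nonnegative.

Let $f$ be the planned flow in any period, and put $\xi=0$ outside the test period. By (3), the assessed penalty divided by $\lambda$ is

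$$
\min_{|f'|\le F}\big(|f-\xi+\theta-f'|+|f-\xi-f'|\big).
$$

Outside the test period this equals $\theta$. In the test period it is within $\theta$ of

$$
2(|f-\xi|-F)_+=2A\big(\mu-\sigma_n\psi(s_n,\theta)\big)_+.
$$

Summing over the day and adding the generation cost gives

$$
0\le\frac{C_n}\lambda-2A\big(\mu-\sigma_n\psi(s_n,\theta)\big)_+\le L+1.
$$

This is (6) with $C_*=2\lambda A$. The token rules are continuous, so $C_n$ is a continuous function of $(s_{n-1},u_n,\sigma_n,\theta)$. *Q.E.D.*

## References

Borovkov AA (1998) *Ergodicity and Stability of Stochastic Processes* (Wiley).

Chen X, Liu Y, Wu L (2022) Towards improving unit commitment economics: An add-on tailor for renewable energy and reserve predictions. arXiv:2208.13065.

Dias Garcia J, Street A, Homem-de-Mello T, Muñoz FD (2021) Application-driven learning: A closed-loop prediction and optimization approach applied to dynamic reserves and demand forecasting. arXiv:2102.13273.

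Ghadimi S, Powell WB (2024) Stochastic search for a parametric cost function approximation: Energy storage with rolling forecasts. *European Journal of Operational Research* 312(2):641–652.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Koiran P, Sontag ED (1998) Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics* 86(1):63–79.

Mangasarian OL, Shiau TH (1987) Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization* 25(3):583–595.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics* (Cambridge University Press), 148–188.

McGoff K, Nobel AB (2020) Empirical risk minimization and complexity of dynamical models. *Annals of Statistics* 48(4). arXiv:1611.06173.

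Morales JM, Muñoz MÁ, Pineda S (2021) Prescribing net demand for two-stage electricity generation scheduling. arXiv:2108.01003.

Ng AY, Jordan M (2000) PEGASUS: A policy search method for large MDPs and POMDPs. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3878.

Nishimura K, Yano M (1996) Chaotic solutions in dynamic linear programming. *Chaos, Solitons & Fractals* 7(11):1941–1953.

Paninski L (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54(10):4750–4755.

Siegelmann HT, Sontag ED (1994) Analog computation via neural networks. *Theoretical Computer Science* 131(2):331–360.

Sugishita N, Carvalho M (2025) Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

Xie Y, Ma W, Xin L (2024) VC theory for inventory policies. arXiv:2404.11509.

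Zhang Q, Xie L, Zhao L, Wang C (2026) Comparative assessment of look-ahead economic dispatch and ramp products for grid flexibility. arXiv:2601.22120.
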